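# 2D-Shapley by Averaging: A Short Proof of the Representation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Fragmented data valuation divides the performance of a model among the blocks of its training matrix. Liu et al. (2023) showed that four axioms determine this division, called 2D-Shapley. Their proof expands utilities in a basis and then studies the rank of a linear system. We give a direct proof. For a fixed block, we replace the utility by one that depends only on the numbers of rows and columns present, without changing the value of that block. The new utility must be shared equally, and the equal share is exactly the 2D-Shapley formula. The argument uses no basis, induction, linear system or binomial identity, and it does not rely on Shapley's one-dimensional theorem.

## 1 Introduction

A training set is often assembled from sources that each hold some features of some samples. Rewarding these sources requires a value for every block of the data matrix. The representation theorem of Liu et al. (2023) says that linearity, dummy, symmetry and efficiency leave only one such value, and gives a formula for it. How easily the axioms yield an answer seems to depend on the utility.

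**Example 1.** Suppose that performance depends only on how many sample groups and feature groups are used. Symmetry gives all blocks the same value, and efficiency fixes the total. Every block therefore receives an equal share.

**Example 2.** Suppose that two blocks carry the same signal, and a model succeeds exactly when it sees at least one of them. The blocks of the matrix are no longer all alike. *Can the value of a given block still be read off from Example 1?*

We show that it can, for every utility and every block.

**Technical Challenges.** The axioms directly determine a block's value only when the block is a dummy or the utility has enough symmetry. The usual remedy is to decompose a general utility into exponentially many special ones. One must then prove that the decomposition exists and connect it to the desired formula. We avoid both tasks by constructing a single symmetric utility for the block being valued.

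**Contributions.**

- We derive the 2D-Shapley formula from the axioms in three equalities, so the formula and its uniqueness come from one argument.
- We verify the converse by a telescoping sum, which also identifies the domains on which the axioms are consistent.
- We recover the reduction to one-dimensional Shapley values from the same sum.

## 2 Background and Related Work

For $N=\{1,\dots,n\}$ and $U:2^N\to\mathbb R$ with $U(\emptyset)=0$, the value of Shapley (1953) is

$$
\psi_i^{1d}(U)=\frac1n\sum_{s=1}^n\binom{n-1}{s-1}^{-1}\sum_{\substack{S\subseteq N\setminus i\\|S|=s-1}}\big[U(S\cup i)-U(S)\big]. \tag{1}
$$

Ghorbani and Zou (2019) and Jia et al. (2019) applied it to training data. Shapley proved uniqueness by expanding games in the unanimity basis. Weber (1988) imposed the axioms one at a time on the coefficients of a linear value. The proof of Liu et al. (2023, Appendix B) follows the second pattern, and their Appendix A contains a two-dimensional version of the first. We know of no later proof of their theorem.

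The closest argument to ours is Pintér's (2015) proof of the one-dimensional characterization of Young (1985). Pintér sums a player's marginal contributions to build a more symmetric game in which those contributions are unchanged. He repeats this along a chain ending in a fully symmetric game, and then argues backwards along the chain. Our cumulative sum (6) is a two-dimensional form of that device. Young's axioms do not include linearity. Here linearity is available, and it lets one average replace the whole chain.

Another line of work studies linear symmetric values through the action of the permutation group (Kleinberg and Weiss, 1985; Hernández-Lamoneda et al., 2007). From this viewpoint we need only the standard operation of averaging over a group. Stern and Tettenhorst (2019) recover the weights in (1) from a Hodge decomposition by testing on games that depend only on coalition size. Checking efficiency by telescoping is classical. Our ingredients thus have one-dimensional precedents, and our contribution is to combine them into a direct proof of the block theorem.

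## 3 Why Is the Value of a Block Unique?

We first fix the setting, then describe the shortest route offered by the existing arguments, and finally present our approach.

### 3.1 Problem Formulation

Let $N=\{1,\dots,n\}$ index sample groups and $M=\{1,\dots,m\}$ index feature groups, with $n,m\ge1$. A *utility* is a function $h:2^N\times2^M\to\mathbb R$. For $S\subseteq N\setminus i$ and $F\subseteq M\setminus j$, the *marginal contribution* of block $(i,j)$ is

$$
M_h^{i,j}(S,F)=h(S\cup i,F\cup j)-h(S\cup i,F)-h(S,F\cup j)+h(S,F). \tag{2}
$$

A *relabeling* $\pi=(\pi_1,\pi_2)$ consists of a permutation of $N$ and a permutation of $M$. Write $h^\pi(S,F)=h(\pi_1S,\pi_2F)$. Substituting in (2) gives

$$
M_{h^\pi}^{i,j}(S,F)=M_h^{\pi_1(i),\pi_2(j)}(\pi_1S,\pi_2F). \tag{3}
$$

Let $G_0$ be the space of utilities that vanish on empty data, meaning $h(S,\emptyset)=h(\emptyset,F)=0$ for all $S,F$. The domain $G$ may be $G_0$ or any larger linear space of utilities closed under relabeling. A *value* is a map $\psi:G\to\mathbb R^{n\times m}$. The following axioms are due to Liu et al.

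**Axiom 1 (2D-Linearity).** Each $\psi_{ij}$ is linear on $G$.

**Axiom 2 (2D-Dummy).** If $M_h^{i,j}$ is identically equal to a constant $c$, then $\psi_{ij}(h)=c$.

**Axiom 3 (2D-Symmetry).** For every relabeling $\pi$, $\psi_{ij}(h^\pi)=\psi_{\pi_1(i)\pi_2(j)}(h)$.

**Axiom 4 (2D-Efficiency).** $\sum_{i,j}\psi_{ij}(h)=h(N,M)$.

Liu et al. leave the utility of empty data unspecified, and they print Axiom 3 with $h$ and $h^\pi$ exchanged. Our uniqueness proof applies unchanged to that wording. Appendix C explains why existence requires care on both points.

### 3.2 A Natural Baseline: Basis Expansion

The original proof uses three lemmas to reduce the axioms to $nm$ equations for $nm$ weights. It then exhibits a solution and shows that the system has full rank.

A shorter proof can be assembled from Appendix A of the same paper. One evaluates $\psi$ on the unanimity utilities $\mathbf 1[A\subseteq S,\ B\subseteq F]$ for nonempty $A,B$. One then proves, by Möbius inversion or triangularity, that these span $G_0$. This gives uniqueness, but expresses the value through the coefficients of the expansion. Reaching the formula in marginal contributions takes either a binomial summation or a check of the axioms for a formula known in advance. Applying Shapley's theorem in each coordinate would move this work into the cited theorem.

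The proof below needs no spanning statement, and its uniqueness argument produces the formula itself.

### 3.3 Our Approach: Averaging

#### 3.3.1 Representation Theorem

For $1\le s\le n$ and $1\le f\le m$, let

$$
D_{sf}^{ij}=\{(S,F):S\subseteq N\setminus i,\ F\subseteq M\setminus j,\ |S|=s-1,\ |F|=f-1\},
$$

and let $\Delta_{sf}^{ij}(h)$ be the mean marginal contribution over this set:

$$
\Delta_{sf}^{ij}(h)=\frac1{\binom{n-1}{s-1}\binom{m-1}{f-1}}\sum_{(S,F)\in D_{sf}^{ij}}M_h^{i,j}(S,F).
$$

**Theorem 3.1 (Representation of 2D-Shapley; Liu et al., 2023).**

*(a) Any value on $G$ satisfying Axioms 1–4 equals*

$$
\psi_{ij}^{2d}(h)=\frac1{nm}\sum_{s=1}^n\sum_{f=1}^m\Delta_{sf}^{ij}(h). \tag{4}
$$

*(b) Conversely, $\psi^{2d}$ satisfies Axioms 1–3, and*

$$
\sum_{i,j}\psi_{ij}^{2d}(h)=h(N,M)-h(N,\emptyset)-h(\emptyset,M)+h(\emptyset,\emptyset). \tag{5}
$$

*In particular, $\psi^{2d}$ is the unique value on $G_0$ satisfying all four axioms.*

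The complete proof is in Appendix A. Part (a) is the chain

$$
\psi_{ij}(h)=\psi_{ij}(\bar h)=\psi_{ij}(g)=\frac{g(N,M)}{nm}.
$$

Here $\bar h$ is the average of $h$ over the relabelings that fix $(i,j)$. The utility $g$ depends only on $|S|$ and $|F|$, and gives $(i,j)$ the same marginal contributions as $\bar h$. This explains the shape of (4): the double sum is $g(N,M)$, and the factor $1/(nm)$ is the equal split of Example 1.

The proof of (a) uses Axiom 2 only with $c=0$. It uses Axiom 1 only with rational coefficients, so additivity would suffice.

#### 3.3.2 Reduction to One Dimension

The telescoping sum behind (5) also gives the row and column totals (Appendix B).

**Corollary 3.2 (Liu et al., 2023).** *For $h\in G_0$,*

$$
\sum_{j\in M}\psi_{ij}^{2d}(h)=\psi_i^{1d}\big(h(\cdot,M)\big),\qquad
\sum_{i\in N}\psi_{ij}^{2d}(h)=\psi_j^{1d}\big(h(N,\cdot)\big).
$$

## 4 A Worked Example

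We return to Example 2 with $n=3$ and $m=2$. Let $h(S,F)=1$ if $S\times F$ contains $(1,1)$ or $(2,2)$, and let $h(S,F)=0$ otherwise. The marginal contribution of block $(1,1)$ is $0$ when $2\in S$ and $2\in F$, and is $1$ otherwise. The table shows its means and their cumulative sums, which are the values of $g$ at sizes $|S|=s$, $|F|=f$.

| | $s=1$ | $s=2$ | $s=3$ |
|---|---|---|---|
| $\Delta^{11}_{s1}$ | $1$ | $1$ | $1$ |
| $\Delta^{11}_{s2}$ | $1$ | $1/2$ | $0$ |
| $g$ at $f=1$ | $1$ | $2$ | $3$ |
| $g$ at $f=2$ | $2$ | $7/2$ | $9/2$ |

Under $g$, six interchangeable blocks share $9/2$. Hence $\psi_{11}(h)=3/4$.

## 5 Conclusion

For the purpose of valuing one block, any utility can be replaced by a utility in which all blocks are interchangeable. The representation theorem follows by dividing that utility equally. One average and one cumulative sum take the place of the basis expansion and the rank computation.

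## References

- Ghorbani, A. and Zou, J. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.
- Hernández-Lamoneda, L., Juárez, R., and Sánchez-Sánchez, F. Dissection of solutions in cooperative game theory using representation techniques. *International Journal of Game Theory*, 35:395–426, 2007.
- Jia, R., et al. Towards efficient data valuation based on the Shapley value. *AISTATS*, 2019. arXiv:1902.10275.
- Kleinberg, N. L. and Weiss, J. H. Equivalent $n$-person games and the null space of the Shapley value. *Mathematics of Operations Research*, 10, 1985.
- Liu, Z., Just, H. A., Chang, X., Chen, X., and Jia, R. 2D-Shapley: A framework for fragmented data valuation. *ICML*, 2023. arXiv:2306.10473.
- Pintér, M. Young's axiomatization of the Shapley value: a new proof. *Annals of Operations Research*, 235, 2015. arXiv:0805.2797.
- Shapley, L. S. A value for $n$-person games. In *Contributions to the Theory of Games II*, pp. 307–317. Princeton University Press, 1953.
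- Stern, A. and Tettenhorst, A. Hodge decomposition and the Shapley value of a cooperative game. *Games and Economic Behavior*, 113, 2019. arXiv:1709.08318.
- Weber, R. J. Probabilistic values for games. In Roth, A. E. (ed.), *The Shapley Value*. Cambridge University Press, 1988.
- Young, H. P. Monotonic solutions of cooperative games. *International Journal of Game Theory*, 14:65–72, 1985.

## Appendix A. Proof of the Representation Theorem

**Proof of (a).** Fix $h\in G$ and a block $(i,j)$, and abbreviate $\Delta_{sf}=\Delta_{sf}^{ij}(h)$.

*Step 1: Average.* Let $\bar h\in G$ be the mean of $h^\pi$ over all relabelings with $\pi_1(i)=i$ and $\pi_2(j)=j$. By Axioms 1 and 3,

$$
\psi_{ij}(h)=\psi_{ij}(\bar h).
$$

If $(S,F)\in D_{sf}^{ij}$ and $\pi$ is uniform among these relabelings, then $(\pi_1S,\pi_2F)$ is uniform on $D_{sf}^{ij}$. So (3) gives $M_{\bar h}^{i,j}(S,F)=\Delta_{sf}$.

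*Step 2: Accumulate.* Define $g\in G_0$ by

$$
g(S,F)=\sum_{s=1}^{|S|}\sum_{f=1}^{|F|}\Delta_{sf}. \tag{6}
$$

For $(S,F)\in D_{sf}^{ij}$, all terms of $M_g^{i,j}(S,F)$ cancel except the corner term $\Delta_{sf}$. Thus $M_{\bar h-g}^{i,j}$ is identically zero. By Axioms 1 and 2,

$$
\psi_{ij}(\bar h)=\psi_{ij}(g).
$$

*Step 3: Divide equally.* Since $g^\pi=g$ for every relabeling, Axiom 3 gives all $nm$ blocks the same value under $g$. By Axiom 4,

$$
\psi_{ij}(g)=\frac{g(N,M)}{nm}=\frac1{nm}\sum_{s=1}^n\sum_{f=1}^m\Delta_{sf}.\qquad\blacksquare
$$

**Proof of (b).** Formula (4) is an average of marginal contributions with weights independent of $h$, so Axioms 1 and 2 hold. Axiom 3 follows from (3), because $\pi$ maps $D_{sf}^{ij}$ bijectively onto $D_{sf}^{\pi_1(i)\pi_2(j)}$.

Let $a(s,f)$ be the mean of $h$ over all pairs of sets of sizes $s$ and $f$. Choose $(i,j)$ uniformly, and then choose $(S,F)$ uniformly in $D_{sf}^{ij}$. Each of the four pairs of sets in (2) has fixed sizes and a distribution invariant under relabeling, so it is uniform among pairs of those sizes. Taking expectations in (2) gives

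$$
\frac1{nm}\sum_{i,j}\Delta_{sf}^{ij}(h)=a(s,f)-a(s,f-1)-a(s-1,f)+a(s-1,f-1).
$$

The sum over $1\le s\le n$ and $1\le f\le m$ telescopes to $a(n,m)-a(n,0)-a(0,m)+a(0,0)$. This is (5), and on $G_0$ it is Axiom 4. $\blacksquare$

## Appendix B. Proof of Corollary 3.2

Fix $i$. Let $b_s(f)$ be the mean of $h(S\cup i,F)-h(S,F)$ over $S\subseteq N\setminus i$ of size $s-1$ and $F\subseteq M$ of size $f$. Choosing only $j$ at random in the preceding argument gives

$$
\frac1m\sum_j\Delta_{sf}^{ij}(h)=b_s(f)-b_s(f-1).
$$

Since $b_s(0)=0$ for $h\in G_0$, summing over $s$ and $f$ and dividing by $n$ yields $\sum_j\psi_{ij}^{2d}(h)=\frac1n\sum_s b_s(m)$. This is (1) for $U=h(\cdot,M)$. Exchanging rows and columns gives the second identity. $\blacksquare$

## Appendix C. Conventions in the Axioms

**Empty data.** By Theorem 3.1, a value satisfying the four axioms exists on $G$ if and only if

$$
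h(N,\emptyset)+h(\emptyset,M)=h(\emptyset,\emptyset)\quad\text{for all }h\in G.
$$

Some normalization is therefore unavoidable. For instance, for $h\equiv1$, Axiom 2 makes every value zero while Axiom 4 requires a total of one.

**Direction of relabeling.** The symmetry axiom printed by Liu et al. is $\psi_{\pi_1(i)\pi_2(j)}(h^\pi)=\psi_{ij}(h)$. Our proof of (a) invokes symmetry only when $\pi$ fixes the block (Step 1) or fixes the utility (Step 3). In both cases the printed equation coincides with Axiom 3, so (a) holds under either wording.

For existence, the printed equation must be read as Axiom 3. To see this, let $n\ge3$ and $h(S,F)=\mathbf 1[1\in S,\ 1\in F]$. Take $\pi_1$ to be the cycle $1\mapsto2\mapsto3\mapsto1$ and $\pi_2$ to be the identity, so that $h^\pi(S,F)=\mathbf 1[3\in S,\ 1\in F]$. Axiom 2 gives $\psi_{11}(h)=1$ and $\psi_{21}(h^\pi)=0$, whereas the printed equation would make these equal.
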